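\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,paralist}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem*{alg}{Recursive Thresholding Algorithm}
\DeclareMathOperator{\sgn}{sgn}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bc{\mathbf{c}}\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}\def\bg{\mathbf{g}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bD{\mathbf{D}}\def\bI{\mathbf{I}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bZ{\mathbf{Z}}\def\bzero{\mathbf{0}}\def\oD{\overline{\mathbf{D}}}
\def\bbeta{\boldsymbol{\beta}}\def\btheta{\boldsymbol{\theta}}
\def\bxi{\boldsymbol{\xi}}\def\bpsi{\boldsymbol{\psi}}
\def\bSigma{\boldsymbol{\Sigma}}\def\ve{\varepsilon}
\allowdisplaybreaks
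\begin{document}
\title{A Sharp Threshold for the Oracle Property in High-Dimensional Additive Hazards Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survival studies often involve many weak effects among a much larger number of candidate covariates. For the additive hazards model with $n$ subjects, $p$ covariates, and $s$ nonzero effects, Lin and Lv (2013) proved selection consistency for $s=o(n^{1/2})$ and the oracle property for $s=o(n^{1/3})$, assuming exponential-type tails. We construct a single-pass estimator that has the full oracle property when $s\log p=o(n)$. It requires only eight moments of the covariates and a well-conditioned population matrix, and no irrepresentable condition. The signal strength it needs is $\sqrt{2\log p/n}+\sqrt{2\log s/n}$ times an explicit ratio of noise to curvature. This threshold is minimax sharp, including its constant: below it, the worst-case probability of correct selection tends to zero for every method. We also show that, once $s\gg\sqrt{n\log n}$, the pseudoscore estimator fitted on the true model can have a wrong sign with probability tending to one, in models where the proposed estimator is sign consistent and asymptotically normal.
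\end{abstract}

\section{Introduction}

Genomic and financial studies of time-to-event outcomes routinely record more covariates than subjects. The risk is often spread over many small effects, and the measurements may be heavy-tailed. It is therefore important to know how numerous and how weak the effects can be if one is to identify all of them and estimate them with the usual large-sample precision.

We study this question in the additive hazards model, under which a subject with $p$-dimensional covariate process $\bZ(\cdot)$ has hazard
\begin{equation}\label{eq:model}
h(t)=\lambda_0(t)+\bbeta_0^T\bZ(t).
\end{equation}
The baseline $\lambda_0(\cdot)$ is unknown, and $\bbeta_0$ has $s$ nonzero components, the smallest of which has magnitude $\beta_{\min}$. \citet{LL13} applied concave penalties \citep{FL01} to the pseudoscore of \citet{LY94}. They assumed covariate tails of order $\exp(-Kx^r)$ and a relaxed irrepresentable condition. For well-conditioned designs, their Theorem~1 yields a selection consistent local minimizer under conditions that require
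\[
s=o(n^{1/2}),\qquad \beta_{\min}\gg\varphi\sqrt{(\log p)^{1+4/r}/n},
\]
where $\varphi$ is the $L_\infty$-norm of an inverse covariance matrix and may be of order $\sqrt s$. Their Theorem~2 adds asymptotic normality when $s=o(n^{1/3})$.

Related work on model \eqref{eq:model} includes the oracle inequalities of \citet{GG12} for a Lasso with data-driven weights, the selection theory of \citet{ZSZH17} for weighted and multistage Lasso estimators, and the inference on a treatment effect of \citet{HBX19}. Parallel results for the Cox model are due to \citet{BFJ11}, \citet{HSYYZ13}, and \citet{FGS21}. The last two assume bounded covariates and verify their empirical eigenvalue conditions when $n$ is at least of order $s^2\log p$. To our knowledge, this literature contains neither an oracle property throughout the range $s\log p=o(n)$ nor the exact signal strength at which selection becomes possible.

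In this article, we obtain both under finite moment assumptions. We construct an estimator that is sign consistent and asymptotically normal, with the same covariance matrix as in \citet{LL13}, whenever $s\log p=o(n)$ and
\begin{equation}\label{eq:intro}
\beta_{\min}\ge(1+\ve)\frac{\sigma_*}{\kappa}\biggl(\sqrt{\frac{2\log p}{n}}+\sqrt{\frac{2\log s}{n}}\biggr).
\end{equation}
Here $\sigma_*$ bounds the noise in the pseudoscore, and $\kappa$ is a lower bound on the eigenvalues of its population slope matrix. We prove that no method succeeds uniformly if $1+\ve$ is replaced by $1-\ve$. We also show that the usual route to the oracle property, which is to match the pseudoscore estimator fitted on the true model, cannot give this result. That estimator can have a bias of order $s/n$, which is enough to reverse a sign.

The expression in parentheses in \eqref{eq:intro} is familiar from sequence models and linear regression \citep{JJ12,BNST18,GS20}. For linear regression with independent covariates, \citet{NT20} and \citet{RTZ22} obtained optimal selection guarantees by thresholding a score evaluated at a pilot estimate, and our first step is of this kind. That concave penalties can dispense with irrepresentability was shown by \citet{LW17}, among others. We update the score by the recursive gradient device of \citet{NLST17}, whose statistical efficiency was studied by \citet{LMWJ22}. In misspecified linear regression without selection, the dimension-dependent bias of least squares was treated by \citet{CKR23}, and \citet{ABG25} showed that a single-pass method is asymptotically normal in nearly linear dimension. Our contribution is to combine a recursive score with small risk sets and a self-normalized exclusion rule. This makes the whole estimation error a single martingale, which can be controlled with exact constants despite censoring, correlation, and heavy tails.

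Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory} states its properties and the two negative results. Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{Regularization Methodology}\label{sec:method}

\subsection{Grouped Pseudoscore}
We observe $n$ independent copies $(X_i,\Delta_i,\bZ_i(\cdot))$ of a follow-up time, a failure indicator, and a predictable covariate process on a fixed interval $[0,\tau]$. Put $N_i(t)=I(X_i\le t,\Delta_i=1)$ and $Y_i(t)=I(X_i\ge t)$. Censoring is conditionally independent of failure, so that $M_i(t)=N_i(t)-\int_0^tY_i(u)h_i(u)\,du$ is a martingale. The subscript $i$ is dropped for a generic subject.

Divide the subjects into $J=\lfloor n/m\rfloor$ groups of size $m$, ignoring any remainder. The integer $m$ will grow slowly. For a group $G$, let $\overline{\bZ}_G(t)$ be the mean covariate of its members at risk at time $t$, or zero if there are none. The Lin--Ying pseudoscore of the group is
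\[
\bU_G(\bbeta)=\frac1m\sum_{i\in G}\int_0^\tau\{\bZ_i(t)-\overline{\bZ}_G(t)\}\{dN_i(t)-Y_i(t)\bbeta^T\bZ_i(t)\,dt\}.
\]
It satisfies $\bU_G(\bbeta)=\bU_G(\bbeta_0)-\bV_G(\bbeta-\bbeta_0)$, where, with $\bv^{\otimes2}=\bv\bv^T$,
\[
\bV_G=\frac1m\sum_{i\in G}\int_0^\tau Y_i(t)\{\bZ_i(t)-\overline{\bZ}_G(t)\}^{\otimes2}\,dt.
\]
Centering within groups removes the baseline hazard and keeps different groups independent. Writing $\oD=E\bV_G$, we have $E\bU_G(\bbeta)=\oD(\bbeta_0-\bbeta)$.

\subsection{Penalty Function}
We use the minimax concave penalty (MCP) of \citet{Z10}, with derivative $p_\lambda'(\theta)=(\lambda-\theta/a)_+$. For a step size $\eta\in(0,a)$, the minimizer of $(\theta-z)^2/2+\eta p_\lambda(|\theta|)$ is
\[
\mathcal{T}(z)=
\begin{cases}
0,&|z|\le\eta\lambda,\\
\sgn(z)(|z|-\eta\lambda)/(1-\eta/a),&\eta\lambda<|z|<a\lambda,\\
z,&|z|\ge a\lambda.
\end{cases}
\]
This map is Lipschitz with constant $(1-\eta/a)^{-1}$. For the pilot estimate we use the componentwise soft threshold $\mathcal{S}(z)=\sgn(z)(|z|-\eta\widetilde\lambda)_+$, where $\widetilde\lambda=m^2\sqrt{\log(np)/n}$.

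\subsection{Regularized Estimation}
Let $L=\lceil m\log n\rceil$. Allocate the groups in advance to disjoint batches as follows. There are $m$ pilot batches of $\lceil J/m^2\rceil$ groups each. For $k=1,\dots,L$, the correction batch $\mathcal{B}_k$ has
\[
J_k=\biggl\lceil\frac Jm\biggl(\frac1{k^2}+\frac1L\biggr)\biggr\rceil
\]
groups. The main batch $\mathcal{B}_0$ consists of the remaining $J_0$ groups. Under the conditions below, it contains a fraction $1-o(1)$ of the sample.

\begin{alg}\mbox{}
\begin{compactenum}
\item Set $\widetilde{\btheta}_0=\bzero$. For $l=1,\dots,m$, split the $l$th pilot batch into $\lceil16\log(np)\rceil$ blocks of the largest possible common size. Average $\bU_G(\widetilde{\btheta}_{l-1})$ within each block, let $\widetilde{\bg}_l$ be the componentwise median of these averages, and set $\widetilde{\btheta}_l=\mathcal{S}(\widetilde{\btheta}_{l-1}+\eta\widetilde{\bg}_l)$. Put $\btheta_0=\widetilde{\btheta}_m$.
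\item For $k=0,\dots,L$, compute for each $G\in\mathcal{B}_k$
\[
\by_G=\begin{cases}\bU_G(\btheta_0)/J_0,&k=0,\\
\{\bU_G(\btheta_k)-\bU_G(\btheta_{k-1})\}/J_k,&k\ge1.\end{cases}
\]
Let $\bg_k=\sum_G\by_G$ and $Q_{kj}=\sum_Gy_{Gj}^2$, with both sums over $\mathcal{B}_0\cup\dots\cup\mathcal{B}_k$. Set
\[
R_k=\{j\colon 2Q_{kj}\log p\le\lambda^2\},\qquad
\theta_{k+1,j}=\mathcal{T}(\theta_{kj}+\eta g_{kj})I(j\in R_k).
\]
\item Return $\widehat{\bbeta}=\btheta_{L+1}$.
\end{compactenum}
\end{alg}

Step 1 is a robust gradient method in the spirit of \citet{PSBR20}. Step 2 rests on the identity
\begin{equation}\label{eq:key}
\bg_k=\oD(\bbeta_0-\btheta_k)+\bxi_k,
\end{equation}
in which $\bxi_k$ is the sum of the $\by_G$ used so far, each centered at its conditional mean given the earlier batches. The algorithm thus behaves as if the deterministic matrix $\oD$ were known, and no empirical matrix has to concentrate. The sets $R_k$ exclude covariates whose scores are abnormally variable. With heavy tails many noise covariates may be excluded, but we will show that the relevant ones are not.

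Each subject is visited once. For time-independent covariates, $\bU_G(\btheta)$ is a linear combination of the $\bZ_i$, with coefficients determined by the scalars $X_i$, $\Delta_i$, and $\btheta^T\bZ_i$. The total cost is then $O(np)$, apart from sorting the follow-up times.

\section{Theoretical Properties}\label{sec:theory}

Let $A=\{j\colon\beta_{0j}\ne0\}$ and $s=|A|\ge1$, and write $\ell_q=\sqrt{2(\log q)/n}$. Let $\be(t)=E\{\bZ(t)\mid Y(t)=1\}$; times at which $Y(t)=0$ almost surely play no role. As in \citet{LL13}, define
\[
\bD=E\int_0^\tau Y(t)\{\bZ(t)-\be(t)\}^{\otimes2}\,dt,\qquad
\bSigma=E\int_0^\tau\{\bZ(t)-\be(t)\}^{\otimes2}\,dN(t).
\]
Define vectors $\bv_1,\dots,\bv_p\in\mathbb{R}^p$ by
\begin{equation}\label{eq:vj}
\bv_j^T\bx=(\bD_{AA}^{-1}\bx_A)_j\quad(j\in A),\qquad
\bv_j^T\bx=x_j-\bD_{jA}\bD_{AA}^{-1}\bx_A\quad(j\notin A),
\end{equation}
and put
\[
\sigma^2=\max_j\Sigma_{jj},\qquad
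\nu^2=\max_{j\notin A}\bv_j^T\bSigma\bv_j,\qquad
\omega^2=\max_{j\in A}\bv_j^T\bSigma\bv_j,
\]
with an empty maximum equal to zero. These are the largest asymptotic variances of a score component, of a noise score adjusted for the true model, and of an estimated coefficient. The distribution of the data may change with $n$, but quantities called constants do not.

\subsection{Weak Oracle Property}
We impose three conditions.

\begin{con}\label{con:mom}
There is a constant $K$ such that
\begin{inparaenum}[(i)]
\item $E[|\bu^T\{\bZ(t)-\be(t)\}|^8\mid Y(t)=1]\le K^8$ for all $t\in[0,\tau]$ and all unit vectors $\bu\in\mathbb{R}^p$, and
\item $\int_0^\tau[E\{Y(t)h(t)^4\}]^{1/4}\,dt\le K$.
\end{inparaenum}
\end{con}

\begin{con}\label{con:eig}
The smallest eigenvalue of $\bD$ is at least a constant $\kappa>0$.
\end{con}

\begin{con}\label{con:dim}
We have $p\to\infty$, $m\to\infty$, and $m^6s\log(np)=o(n)$. The constants $a$ and $\eta$ satisfy $a>1/\kappa$ and $0<\eta\le1/(\tau K^2)$.
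\end{con}

Condition~\ref{con:mom} is pointwise in time. It involves neither the supremum nor the variation of a covariate path, and it does not require $P\{Y(\tau)=1\}>0$. For time-independent covariates, Condition~\ref{con:eig} holds if the eigenvalues of $\operatorname{cov}(\bZ)$ and the probability $P(X\ge t_0\mid\bZ)$, for some $t_0>0$, are bounded away from zero.

A sequence $m$ as in Condition~\ref{con:dim} exists exactly when $s\log p=o(n)$. Indeed, the latter implies $s\log n=o(n)$, since either $s\le\sqrt n$ or $\log n\le2\log p$. This restriction is very mild. Lemma~\ref{lem:mom} shows that $\|\bbeta_0\|_2$ is bounded, so $s\log p=O(n)$ whenever $\beta_{\min}$ is at least of order $\ell_p$, and $s\log p=o(n)$ whenever $\beta_{\min}\gg\ell_p$.

\begin{thm}[Weak oracle property]\label{thm:weak}
Assume Conditions \ref{con:mom}--\ref{con:dim}. Suppose that, for some constant $\ve>0$,
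\begin{equation}\label{eq:signal}
\lambda\ge\max(\sigma\ell_p,\nu\ell_s)+\ve\ell_p,\qquad
\beta_{\min}\ge a\lambda+\omega\ell_s+\ve\ell_p.
\end{equation}
Then the output $\widehat{\bbeta}$ of the algorithm has the following properties:
\begin{compactenum}[(a)]
\item (Sign consistency) $P\{\sgn(\widehat{\bbeta})=\sgn(\bbeta_0)\}\to1$.
\item ($L_\infty$-loss) For all constants $\gamma,x>0$,
\[
\limsup_{n\to\infty}P\Bigl\{\|\widehat{\bbeta}-\bbeta_0\|_\infty>(\omega+\gamma)\sqrt{2(\log s+x)/n}\Bigr\}\le2e^{-x}.
\]
\end{compactenum}
\end{thm}

The quantities $\sigma$, $\nu$, and $\omega$ are bounded under our conditions. In comparison with Theorem~1 of \citet{LL13}, the restriction $s=o(\sqrt n)$, the factor $\varphi=\|\bD_{AA}^{-1}\|_\infty$, and the condition on $\|\bD_{A^cA}\bD_{AA}^{-1}\|_\infty$ have all been removed. The $L_\infty$-loss no longer depends on $p$. For fixed $s$, the range $\log p=o(n)$, which they obtained for bounded covariates, is now available with polynomial tails. Moreover, the conclusion concerns an explicitly computed estimator.

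\subsection{Oracle Property}
Asymptotic normality needs no further restriction on $s$, $p$, or $\beta_{\min}$.

\begin{thm}[Oracle property]\label{thm:oracle}
Assume the conditions of Theorem~\ref{thm:weak}, and let the eigenvalues of $\bSigma_{AA}$ be bounded away from zero. Then:
\begin{compactenum}[(a)]
\item (Sparsity) $P(\widehat{\bbeta}_{A^c}=\bzero)\to1$.
\item (Asymptotic normality) For any deterministic unit vectors $\bu=\bu_n\in\mathbb{R}^s$,
\[
\sqrt n\,\bu^T\bSigma_{AA}^{-1/2}\bD_{AA}(\widehat{\bbeta}_A-\bbeta_{0A})\xrightarrow{\mathcal{D}}N(0,1).
\]
\end{compactenum}
\end{thm}

This is the conclusion of Theorem~2 of \citet{LL13}, with $s=o(n^{1/3})$ relaxed to $s=o(n/\log p)$. The normalization uses the full sample size, so neither grouping nor sample splitting increases the asymptotic variance.

\subsection{Sharpness of the Signal Condition}
Fix positive constants $\tau$, $\kappa$, $\sigma_*$, and $K$, and a sequence of integers $\bar s\ge1$. Let $\mathcal{P}(b)$ be the class of distributions that satisfy model \eqref{eq:model}, Conditions \ref{con:mom} and \ref{con:eig}, and
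\[
1\le|A|\le\bar s,\qquad\beta_{\min}\ge b,\qquad\max(\sigma,\nu,\kappa\omega)\le\sigma_*.
\]
For example, if the hazard is at most $\bar h$, then $\bar h\bD-\bSigma$ is positive semidefinite, and the last requirement holds whenever $\bar h\max_jD_{jj}\le\sigma_*^2$.

\begin{thm}[Exact threshold]\label{thm:sharp}
Let $p\ge n$ and $\bar s\log p=o(n)$, and let $K$ be sufficiently large in terms of $(\tau,\kappa,\sigma_*)$. Put $b^*=(\sigma_*/\kappa)(\ell_p+\ell_{\bar s})$. For every constant $\ve\in(0,1)$:
\begin{compactenum}[(a)]
\item (Attainability) With tuning parameters depending only on $n$, $\ve$, and the class,
\[
\inf_{P\in\mathcal{P}((1+\ve)b^*)}P\{\sgn(\widehat{\bbeta})=\sgn(\bbeta_0)\}\to1.
\]
\item (Impossibility) With the supremum taken over all estimators $\widehat A$ of $A$,
\[
\sup_{\widehat A}\ \inf_{P\in\mathcal{P}((1-\ve)b^*)}P(\widehat A=A)\to0.
\]
\end{compactenum}
\end{thm}

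Part (b) is proved with bounded, time-independent, asymptotically uncorrelated covariates and a known constant baseline. Hence, within this class, heavy tails, time dependence, correlation, and an unknown baseline do not raise the threshold even by a constant factor.

\subsection{Failure of the Classical Oracle Estimator}
Let $\widehat{\bbeta}^{\,o}$ be the ordinary Lin--Ying estimator computed from all $n$ subjects and the covariates in $A$. Under the MCP or the SCAD penalty of \citet{FL01}, any stationary point of the penalized pseudoscore loss with support $A$ and nonzero components of size at least $a\lambda$ equals $\widehat{\bbeta}^{\,o}$. This includes the local minimizer constructed by \citet{LL13} when $\beta_{\min}\ge2a\lambda$. The next result shows that Theorems \ref{thm:weak} and \ref{thm:oracle} are false for this estimator.

\begin{thm}[Bias of the oracle estimator]\label{thm:bias}
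Let $p=n$ and $\sqrt{n\log n}\ll s\ll n/(\log n)^2$, and fix any constant $B\ge3$. There is a sequence of models with bounded, time-independent covariates, $A=\{1,\dots,s\}$, and $\beta_{0j}=-B\ell_p$ for $j\in A$, in which the conditions of Theorem~\ref{thm:oracle} hold for suitable tuning parameters, but
\[
\widehat\beta^{\,o}_1=\biggl\{\frac{e(e-2)}{(e-1)^2}+o_p(1)\biggr\}\frac sn.
\]
In particular, $\widehat\beta_1^{\,o}$ has the wrong sign with probability tending to one, and $\sqrt n(\widehat\beta_1^{\,o}-\beta_{01})\to\infty$ in probability.
\end{thm}

The bias arises because the slope matrix of the pseudoscore depends on the follow-up times and is therefore correlated with the score. The recursion avoids this by applying each $\bV_G$ only to vectors computed from other groups.

\section{Discussion}\label{sec:disc}
We have located the minimax signal strength for exact selection in the additive hazards model and shown that, above it, a single pass through the data gives the full oracle property.

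Our assumptions and those of \citet{LL13} are not nested. We require much less of the sparsity, signal strength, tail decay, and sample paths. On the other hand, we bound the moments of all linear combinations of the covariates and the spectrum of the whole population matrix $\bD$, whereas they use componentwise tail bounds and conditions on two blocks of $\bD$. The constant in Theorem~\ref{thm:sharp} is optimal over a class, and a particular design may admit a smaller one, for instance by weighting the pseudoscore. Our results are also asymptotic, and attaining the exact constant requires knowledge of $\kappa$ and $\sigma_*$. Data-driven tuning, finite-sample choices of the batch sizes, and the least number of moments needed are left open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}

Throughout, $n$ is sufficiently large and $C$ denotes a constant whose value may change. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_{P,q}$ for the $L_q$-norm of a random variable. Conditions \ref{con:mom}--\ref{con:dim} are in force in Sections \ref{sec:conc}--\ref{sec:pf2}. Since $J_k\ge J/(mL)$ for $k\ge1$ and $J-J_0\le4J/m+m+L$, we have
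\begin{equation}\label{eq:sizes}
mJ_0/n\to1,\qquad s/J_*\to0,\qquad\text{where }J_*=\min_{0\le k\le L}J_k.
\end{equation}

\subsection{Moment and Concentration Inequalities}\label{sec:conc}
Let $\bpsi_i=\int_0^\tau\{\bZ_i(t)-\be(t)\}\,dM_i(t)$. These vectors are i.i.d.\ with mean zero and covariance matrix $\bSigma$.

\begin{lem}[Moments of the grouped pseudoscore]\label{lem:mom}
Uniformly over unit vectors $\bu$ and $\bv$:
\begin{compactenum}[(a)]
\item $\|\bD\|_2\le\tau K^2$, $\|\bSigma\|_2\le K^3$, and $\|\bbeta_0\|_2\le K^2/\kappa$.
\item $\bD-\oD$ is positive semidefinite, $\|\bD-\oD\|_2\le C/m$, and $\|\bu^T(\bV_G-\oD)\bv\|_{P,4}\le Cm^{-1/2}$.
\item $E\bU_G(\bbeta_0)=\bzero$, $\|\bu^T\bU_G(\bbeta_0)\|_{P,4}\le Cm^{-1/2}$, and $\|\bu^T\bpsi_i\|_{P,4}\le C$.
\item $\|\bu^T\{\bU_G(\bbeta_0)-m^{-1}\sum_{i\in G}\bpsi_i\}\|_{P,2}\le Cm^{-3/4}$.
\end{compactenum}
\end{lem}

\begin{proof}
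We suppress the time argument. The first two bounds in (a) follow from H\"older's inequality. Since $E\{Y(\bZ-\be)\}=\bzero$, the third follows from
\[
\kappa\|\bbeta_0\|_2^2\le\bbeta_0^T\bD\bbeta_0=\int_0^\tau E\{Yh\,\bbeta_0^T(\bZ-\be)\}\,dt\le K^2\|\bbeta_0\|_2.
\]

Put $\zeta_i=\bu^T(\bZ_i-\be)$, $n_G=\sum_{i\in G}Y_i$, and $\bar\zeta=\sum_{i\in G}Y_i\zeta_i/n_G$, with $0/0=0$. Define $\zeta_i'$ and $\bar\zeta'$ in the same way from $\bv$. Given the at-risk indicators at a fixed time, the $\zeta_i$ of the subjects at risk are independent and centered, with $L_8$-norm at most $K$. The Marcinkiewicz--Zygmund inequality therefore gives
\begin{equation}\label{eq:zeta}
\|\bar\zeta\|_{P,8}\le\|\sqrt{n_G}\,\bar\zeta\|_{P,8}\le C.
\end{equation}
Now
\[
\bu^T\bV_G\bv=\frac1m\sum_{i\in G}\int_0^\tau Y_i\zeta_i\zeta_i'\,dt-\frac1m\int_0^\tau n_G\bar\zeta\bar\zeta'\,dt.
\]
The first term averages $m$ i.i.d.\ variables with mean $\bu^T\bD\bv$ and bounded fourth moment. The subtracted term has $L_4$-norm at most $C/m$ by \eqref{eq:zeta}, and is nonnegative when $\bu=\bv$. This proves (b).

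Because $\sum_{i\in G}Y_i(\zeta_i-\bar\zeta)=0$, the variable $W=m\bu^T\bU_G(\bbeta_0)$ equals the martingale integral $\sum_{i\in G}\int_0^\tau(\zeta_i-\bar\zeta)\,dM_i$. Its predictable and optional variations satisfy
\begin{gather*}
\|\langle W\rangle\|_{P,2}\le\sum_{i\in G}\int_0^\tau\|Y_i(\zeta_i-\bar\zeta)\|_{P,8}^2\|Y_ih_i\|_{P,4}\,dt\le Cm,\\
E([W]-\langle W\rangle)^2=\sum_{i\in G}\int_0^\tau E\{Y_i(\zeta_i-\bar\zeta)^4h_i\}\,dt\le Cm.
\end{gather*}
Thus $EW=0$, and $EW^4\le CE[W]^2\le Cm^2$ by the Burkholder--Davis--Gundy inequality. The same argument applies to $\bu^T\bpsi_i$, which proves (c).

Finally, the variable in (d) is $-m^{-1}\sum_{i\in G}\int_0^\tau\bar\zeta\,dM_i$. By the Cauchy--Schwarz inequality and \eqref{eq:zeta}, its variance is
\[
\frac1{m^2}\int_0^\tau E\sum_{i\in G}Y_i\bar\zeta^2h_i\,dt
\le\frac1{m^2}\int_0^\tau\{E(n_G\bar\zeta^4)\}^{1/2}\{mE(Yh^2)\}^{1/2}\,dt\le Cm^{-3/2}.\qedhere
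\]
\end{proof}

The next inequality is due to \citet{D09}. We include a proof of the maximal form that we need.

\begin{lem}[Self-normalized inequality]\label{lem:sn}
Let $S_l=x_1+\dots+x_l$ be a sum of square-integrable martingale differences with respect to $(\mathcal{F}_l)$, and let $H_l=\sum_{i\le l}\{x_i^2+2E(x_i^2\mid\mathcal{F}_{i-1})\}/3$. For all $z,v>0$,
\[
P(|S_l|\ge z\text{ and }H_l\le v\text{ for some }l)\le2\exp\{-z^2/(2v)\}.
\]
\end{lem}

\begin{proof}
The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, so it is nonnegative. Hence, for real $\theta$,
\[
E\{\exp(\theta x_i-\theta^2x_i^2/6)\mid\mathcal{F}_{i-1}\}\le1+\theta^2E(x_i^2\mid\mathcal{F}_{i-1})/3,
\]
and $\exp(\theta S_l-\theta^2H_l/2)$ is a supermartingale starting at one. Apply the maximal inequality for nonnegative supermartingales with $\theta=\pm z/v$.
\end{proof}

\subsection{Contraction Properties}
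Condition~\ref{con:dim} and Lemma~\ref{lem:mom} give $\eta\le1/\|\bD\|_2\le1/\kappa<a$ and $\|\bI-\eta\oD\|_2\le1-\eta\kappa+o(1)$. Thus there is a constant $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rho}
\|\bI-\eta\oD\|_2\le\rho(1-\eta/a).
\end{equation}

\begin{lem}[Pilot estimator]\label{lem:pilot}
There is a deterministic sequence $\delta_n\ge\sqrt{s/n}$ such that $m\delta_n\to0$ and $P(\|\btheta_0-\bbeta_0\|_2\le\delta_n)\to1$.
\end{lem}

\begin{proof}
Put $\widetilde{\bxi}_l=\widetilde{\bg}_l-\oD(\bbeta_0-\widetilde{\btheta}_{l-1})$, so that
\[
\widetilde{\btheta}_l=\mathcal{S}\{\bbeta_0+\eta\widetilde{\bxi}_l+(\bI-\eta\oD)(\widetilde{\btheta}_{l-1}-\bbeta_0)\}.
\]
If $\|\widetilde{\bxi}_l\|_\infty\le\widetilde\lambda$, then $\mathcal{S}(\bbeta_0+\eta\widetilde{\bxi}_l)$ vanishes outside $A$ and is within $2\eta\widetilde\lambda$ of $\bbeta_0$ in each component. Since $\mathcal{S}$ is 1-Lipschitz,
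\begin{equation}\label{eq:pilot}
\|\widetilde{\btheta}_l-\bbeta_0\|_2\le\rho\|\widetilde{\btheta}_{l-1}-\bbeta_0\|_2+2\eta\widetilde\lambda\sqrt s.
\end{equation}

Suppose that \eqref{eq:pilot} has held at all steps before $l$, so that $\|\widetilde{\btheta}_{l-1}-\bbeta_0\|_2\le C$, and condition on those steps. Each block has at least $n/\{Cm^3\log(np)\}$ groups. By Lemma~\ref{lem:mom}, a component of a block average has variance at most $Cm^2\log(np)/n\le\widetilde\lambda^2/4$. It therefore misses its mean by more than $\widetilde\lambda$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the blocks with probability at most $(np)^{-2}$.

A union bound over components and steps shows that \eqref{eq:pilot} holds for all $l$ with probability tending to one. Take $\delta_n=C(\rho^m+\widetilde\lambda\sqrt s)$ and use Condition~\ref{con:dim}.
\end{proof}

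Define $\overline{\bv}_j$ by \eqref{eq:vj} with $\oD$ in place of $\bD$. Lemma~\ref{lem:mom} and Condition~\ref{con:eig} give
\begin{equation}\label{eq:vbar}
\max_j\|\overline{\bv}_j\|_2\le C,\qquad\max_j\|\overline{\bv}_j-\bv_j\|_2\le C/m.
\end{equation}
Let $\btheta_k^*$ equal $\bbeta_{0A}+\oD_{AA}^{-1}\bxi_{kA}$ on $A$ and zero elsewhere, and put $r_k=\|\btheta_k-\btheta_k^*\|_2$.

\begin{lem}[One thresholding step]\label{lem:step}
Suppose that $A\subset R_k$, that $|\overline{\bv}_j^T\bxi_k|\le\beta_{\min}-a\lambda$ for $j\in A$, and that $|\overline{\bv}_j^T\bxi_k|\le\lambda$ for $j\in R_k\setminus A$. Then $\|\btheta_{k+1}-\btheta_k^*\|_2\le\rho r_k$.
\end{lem}

\begin{proof}
By \eqref{eq:key},
\begin{equation}\label{eq:z}
\btheta_k+\eta\bg_k=\bz^*+(\bI-\eta\oD)(\btheta_k-\btheta_k^*),
\end{equation}
where $z_j^*=\theta_{kj}^*$ for $j\in A$ and $z_j^*=\eta\overline{\bv}_j^T\bxi_k$ for $j\notin A$. The assumptions give $|z_j^*|\ge a\lambda$ on $A$ and $|z_j^*|\le\eta\lambda$ on $R_k\setminus A$. Hence $\mathcal{T}(z_j^*)I(j\in R_k)=\theta_{kj}^*$ for every $j$. The claim follows from the Lipschitz property of $\mathcal{T}$ and \eqref{eq:rho}.
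\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}
We first show that the iterates contract as long as the noise is small. We then bound a stopped version of the noise and combine the two statements by induction.

Condition on the pilot batches and assume, by Lemma~\ref{lem:pilot}, that $\|\btheta_0-\bbeta_0\|_2\le\delta_n$. All bounds below are uniform over such $\btheta_0$. Since $\sigma$ and $\nu$ are bounded, \eqref{eq:signal} provides a constant $c\in(0,1)$ with
\begin{equation}\label{eq:c}
\max(\sigma\ell_p,\nu\ell_s)\le(1-c)\lambda,\qquad\lambda\ge\ve\ell_p.
\end{equation}
Let $\mathcal{E}_k$ be the event that
\[
A\subset R_k,\qquad\max_{j\in A}|\overline{\bv}_j^T\bxi_k|\le\beta_{\min}-a\lambda,\qquad
\max_{j\in R_k\setminus A}|\overline{\bv}_j^T\bxi_k|\le(1-c/16)\lambda.
\]

\emph{Step 1: Geometric decay.} Let $I_k$ be the indicator of $\mathcal{E}_0\cap\dots\cap\mathcal{E}_{k-1}$, with $I_0=1$, and let $\bd_k=\btheta_k-\btheta_{k-1}$. Both are determined before batch $k$ is used. If $1\le k\le L$ and $I_k=1$, Lemma~\ref{lem:step} gives
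\[
\|\bd_k\|_2\le2r_{k-1},\qquad r_k\le\rho r_{k-1}+C\|(\bxi_k-\bxi_{k-1})_A\|_2.
\]
Here $\bxi_k-\bxi_{k-1}=-J_k^{-1}\sum_{G\in\mathcal{B}_k}(\bV_G-\oD)\bd_k$. By Lemma~\ref{lem:mom}(b), the conditional mean of $\|(\bxi_k-\bxi_{k-1})_A\|_2^2$ given the earlier batches is at most $Cs\|\bd_k\|_2^2/J_k$. Therefore
\[
\|I_kr_k\|_{P,2}\le(\rho+C\sqrt{s/J_*})\|I_{k-1}r_{k-1}\|_{P,2}.
\]
Also $\|r_0\|_{P,2}\le\delta_n+C\sqrt{s/n}$ by Lemma~\ref{lem:mom}(b) and (c). With $\rho_1=(1+\rho)/2$, \eqref{eq:sizes} yields
\begin{equation}\label{eq:decay}
\|I_kr_k\|_{P,2}\le C\rho_1^k\delta_n,\qquad0\le k\le L.
\end{equation}
Since $1/J_k\le Cm^2k^2/n$ for $k\ge1$, it follows that $E\sum_{k=1}^LI_k\|\bd_k\|_2^2/J_k\le C(m\delta_n)^2/n$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:budget}
\sum_{k=1}^LI_k\|\bd_k\|_2^2/J_k\le m\delta_n/n.
\end{equation}

\emph{Step 2: The stopped noise.} Let $I_0'=1$, and let $I_k'$ indicate that $\sum_{l=1}^k\|\bd_l\|_2^2/J_l\le m\delta_n/n$. This indicator is determined before batch $k$, and $\sum_{k\ge1}I_k'\|\bd_k\|_2^2/J_k\le m\delta_n/n$ holds surely. Order the groups batch by batch, and let $E_G$ denote expectation given the groups preceding $G$. For $G\in\mathcal{B}_k$, put
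\[
\by_G'=I_k'\by_G,\qquad\bx_G=\by_G'-E_G\by_G'.
\]
Define $\bxi_k'$, $Q_{kj}'$, $R_k'$, and $\mathcal{E}_k'$ from the $\by_G'$ as their unprimed versions were defined from the $\by_G$. In particular, $\bxi_k'$ is the sum of the martingale differences $\bx_G$ through batch $k$.

For a deterministic $\bv$, Lemma~\ref{lem:mom} bounds the conditional $L_4$-norm of $\bv^T\bx_G$ by $C\|\bv\|_2/(\sqrt mJ_0)$ in batch $0$, and by $CI_k'\|\bv\|_2\|\bd_k\|_2/J_k$ in batch $k\ge1$. Parts (b) and (d) also give $m\operatorname{var}\{\bv^T\bU_G(\btheta_0)\}=\bv^T\bSigma\bv+o(1)\|\bv\|_2^2$. Summing over all groups in $\mathcal{B}_0,\dots,\mathcal{B}_L$, we obtain
\begin{align}
n\sum_G\|E_G\by_G'\|_2^2&\le C(n\delta_n^2/J_0+m\delta_n)=o(1),\label{eq:mean}\\
n\sum_GE_G(\bv^T\bx_G)^2&\le\bv^T\bSigma\bv+o(1)\|\bv\|_2^2,\label{eq:var}\\
n^2\sum_GE(\bv^T\bx_G)^4&\le C\|\bv\|_2^4\biggl\{\frac{n^2}{m^2J_0^3}+\frac{(m\delta_n)^2}{J_*}\biggr\}\le\frac{C\|\bv\|_2^4}{J_*}.\label{eq:four}
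\end{align}
The $o(1)$ terms are deterministic and free of $\bv$. The batches $k\ge1$ contribute at most $Cm\delta_n\|\bv\|_2^2$ to \eqref{eq:var}.

Fix a constant $\gamma\in(0,1)$; the constants $C$ below do not depend on it. Apply Chebyshev's inequality to the sum of the martingale differences $(\bv^T\bx_G)^2-E_G(\bv^T\bx_G)^2$. By \eqref{eq:var} and \eqref{eq:four}, uniformly over $\bv$ of bounded norm,
\begin{equation}\label{eq:qv}
P\biggl\{n\sum_G(\bv^T\bx_G)^2>\bv^T\bSigma\bv+\gamma^2\biggr\}\le\frac{C\|\bv\|_2^4}{\gamma^4J_*}.
\end{equation}
Together with \eqref{eq:var} and Lemma~\ref{lem:sn}, this gives, for all $x>0$,
\begin{equation}\label{eq:tail}
P\Bigl[\max_k|\bv^T\bxi_k'|>\{(\bv^T\bSigma\bv)^{1/2}+\gamma\}\sqrt{2x/n}\Bigr]\le2e^{-x}+\frac{C\|\bv\|_2^4}{\gamma^4J_*}.
\end{equation}

\emph{Step 3: The events $\mathcal{E}_k'$.} The last term of \eqref{eq:tail} can be summed over $O(s)$ unit vectors, but not over $p$ of them. We therefore divide the noise covariates into two sets. For $j\notin A$, let $\bw_j=\oD_{AA}^{-1}\oD_{Aj}$, so that $\overline{\bv}_j^T\bxi=\xi_j-\bw_j^T\bxi_A$. The matrix $\oD_{AA}^{-1}\oD_{AA^c}$ has rank at most $s$ and bounded spectral norm. Hence
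\begin{equation}\label{eq:frob}
\sum_{j\notin A}\|\bw_j\|_2^2\le Cs,
\end{equation}
and the set $F=\{j\notin A\colon\|\bw_j\|_2>\gamma\}$ has at most $Cs/\gamma^2$ elements. Each of the following four statements holds, simultaneously for all $k\le L$, with probability tending to one.

(i) For $j\in A$, $(nQ_{kj}')^{1/2}\le\sigma+2\gamma$. This follows from \eqref{eq:mean} and from \eqref{eq:qv} applied to the $s$ coordinate vectors, since $s/J_*\to0$.

(ii) We have $|\overline{\bv}_j^T\bxi_k'|\le\omega\ell_s+C\gamma\ell_p$ for $j\in A$, and $|\overline{\bv}_j^T\bxi_k'|\le\nu\ell_s+C\gamma\ell_p$ for $j\in F$. To see this, use \eqref{eq:vbar} and \eqref{eq:tail} with $x=\log s+\gamma^2\log p$, for which $\sqrt{2x/n}\le\ell_s+\gamma\ell_p$. The failure probability is at most $|A\cup F|\{2s^{-1}p^{-\gamma^2}+C/(\gamma^4J_*)\}\to0$.

(iii) For $j\notin A\cup F$, $|\bw_j^T\bxi_{kA}'|\le C\gamma\ell_p$. Here we apply \eqref{eq:tail} to $\bw_j$, padded with zeros, and $x=2\log p$. By \eqref{eq:frob}, the failure probability is at most $2/p+Cs/(\gamma^2J_*)\to0$.

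(iv) For $j\in R_k'$, $|\xi_{kj}'|\le(1-c/8)\lambda$. Indeed, $j\in R_k'$ means that $(nQ_{kj}')^{1/2}\le\lambda/\ell_p$. In that case \eqref{eq:c}, \eqref{eq:mean}, and \eqref{eq:var} show that the quantity $H$ of Lemma~\ref{lem:sn}, for the $j$th component at the end of batch $k$, is at most
\[
\frac{\lambda^2}{n\ell_p^2}\biggl\{\frac13+\frac23(1-c)^2+o(1)\biggr\}\le\frac{(1-c/2)\lambda^2}{2\log p}.
\]
By that lemma, the failure probability is at most $2p\exp\{-(1-c/8)^2(\log p)/(1-c/2)\}$, which tends to zero.

Choose $\gamma$ so small that $2\gamma\le\ve$ and $C\gamma\le c\ve/16$. Then (i) and \eqref{eq:signal} give $A\subset R_k'$, while (ii)--(iv), \eqref{eq:signal}, and \eqref{eq:c} give the other two requirements of $\mathcal{E}_k'$. Thus $P(\mathcal{E}_0'\cap\dots\cap\mathcal{E}_L')\to1$.

\emph{Step 4: Conclusion.} Work on the event where \eqref{eq:budget} and all the $\mathcal{E}_k'$ hold. We have $\mathcal{E}_0=\mathcal{E}_0'$. If $\mathcal{E}_0,\dots,\mathcal{E}_{k-1}$ hold, then $I_1=\dots=I_k=1$, and \eqref{eq:budget} gives $I_1'=\dots=I_k'=1$. The primed and unprimed quantities then agree through batch $k$, so $\mathcal{E}_k$ holds. By induction, all the $\mathcal{E}_k$ hold and $\bxi_L=\bxi_L'$.

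Since $L/\log n\to\infty$, \eqref{eq:decay} and Lemma~\ref{lem:step} now show that, with probability tending to one,
\begin{equation}\label{eq:final}
\mathcal{E}_L\text{ holds},\qquad\bxi_L=\bxi_L',\qquad\|\widehat{\bbeta}-\btheta_L^*\|_2\le r_L\le n^{-2}.
\end{equation}
For $j\in A$, we then have $\sgn(\beta_{0j})\widehat\beta_j\ge a\lambda-n^{-2}>0$. For $j\in R_L\setminus A$, \eqref{eq:z} gives
\[
|\theta_{Lj}+\eta g_{Lj}|\le\eta(1-c/16)\lambda+n^{-2}\le\eta\lambda,
\]
so $\widehat\beta_j=0$. For $j\notin R_L$, $\widehat\beta_j=0$ by definition. This proves (a).

For (b), we may assume $\gamma<1$. Note that $\|\btheta_L^*-\bbeta_0\|_\infty=\max_{j\in A}|\overline{\bv}_j^T\bxi_L|$. Apply \eqref{eq:tail} to these $s$ vectors with $(\gamma/3,\log s+x)$ in place of $(\gamma,x)$, and use \eqref{eq:vbar} and \eqref{eq:final}.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:pf2}
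Part (a) is contained in Theorem~\ref{thm:weak}. For (b), condition on the pilot as before. Let $\bv$ equal $\oD_{AA}^{-1}\bD_{AA}\bSigma_{AA}^{-1/2}\bu$ on $A$ and zero elsewhere. By Lemma~\ref{lem:mom}(b), $\|\bv\|_2\le C$ and $\bv^T\bSigma\bv\to1$. By \eqref{eq:final}, the statistic in (b) equals $\sqrt n\,\bv^T\bxi_L'+o_p(1)$.

As noted after \eqref{eq:four}, $\sqrt n\,\bv^T(\bxi_L'-\bxi_0)$ has second moment $O(m\delta_n)=o(1)$. Moreover,
\[
\bxi_0=\frac1{J_0}\sum_{G\in\mathcal{B}_0}\biggl[\frac1m\sum_{i\in G}\bpsi_i+\biggl\{\bU_G(\bbeta_0)-\frac1m\sum_{i\in G}\bpsi_i\biggr\}-(\bV_G-\oD)(\btheta_0-\bbeta_0)\biggr].
\]
Each of the three terms is centered and independent across groups. By Lemma~\ref{lem:mom}(d) and (b), the contributions of the last two to $\sqrt n\,\bv^T\bxi_0$ have variances $O(m^{-1/2})$ and $O(\delta_n^2)$. The first contributes $\sqrt n$ times the average of $mJ_0=\{1+o(1)\}n$ i.i.d.\ variables $\bv^T\bpsi_i$. These have variance tending to one and bounded fourth moment, so Lyapunov's theorem completes the proof.\qed

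\subsection{A Family of Models}
The last two proofs use the following construction. Fix constants $z,h_0>0$ and put $\mu=(1-e^{-h_0\tau})/h_0$. Let $P_0$ be a distribution on $\mathbb{R}^p$ with
\[
E_0\bZ=\bzero,\qquad E_0\bZ^{\otimes2}=z^2\bI,\qquad E_0\exp(\bu^T\bZ)\le\exp(z^2\|\bu\|_2^2)\quad\text{for all }\bu.
\]
Given $\bbeta_0$, draw a time-independent $\bZ$ from $P_0$ conditioned on $|\bbeta_0^T\bZ|\le h_0/2$. Let the hazard be $h=h_0+\bbeta_0^T\bZ$, and censor at $\tau$.

\begin{lem}\label{lem:family}
If $\|\bbeta_0\|_2\to0$, this model satisfies Condition~\ref{con:mom} with $K$ depending only on $(z,h_0,\tau)$, and
\[
\sup_t\|\be(t)\|_2+\|\bD-z^2\mu\bI\|_2+\|\bSigma-z^2h_0\mu\bI\|_2=O(\|\bbeta_0\|_2).
\]
\end{lem}

\begin{proof}
Put $\phi_t=I(|\bbeta_0^T\bZ|\le h_0/2)\exp(-t\bbeta_0^T\bZ)$. For any integrable $f$,
\[
E\{Y(t)f(\bZ)\}=e^{-h_0t}E_0\{\phi_tf(\bZ)\}/E_0\phi_0.
\]
We have $0\le\phi_t\le C$ and $|\phi_t-1|+|\phi_th-h_0|\le C|\bbeta_0^T\bZ|$. Under $P_0$, every fixed moment of $\bu^T\bZ$ is bounded uniformly over unit vectors $\bu$. By the Cauchy--Schwarz inequality, replacing $\phi_t$ by 1 in $E_0\{\phi_t(\bu^T\bZ)^k\}$, $k=0,1,2$, causes an error $O(\|\bbeta_0\|_2)$, uniformly in $t$ and $\bu$. The same holds for replacing $\phi_th$ by $h_0$. This gives the displayed bound. Condition~\ref{con:mom} follows because $h\le3h_0/2$ and the law of $\bZ$ given $Y(t)=1$ has the bounded density $\phi_t/E_0\phi_t$ with respect to $P_0$.
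\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
For (a), take $m=\lfloor[n/\{\bar s\log(np)\}]^{1/7}\rfloor$, $\eta=1/(\tau K^2)$, $a=1/\kappa+\ve'$, and $\lambda=(\sigma_*+\ve')\ell_p$. If the constant $\ve'>0$ is small enough, \eqref{eq:signal} holds with $\ve'$ throughout $\mathcal{P}((1+\ve)b^*)$. Theorem~\ref{thm:weak} then applies to every sequence from this class, which gives the uniform statement.

For (b), we show that some relevant covariate has too small a likelihood ratio to be distinguished from the noise covariates. The classes are nested, so we may assume $\ve<1/4$.

\emph{Step 1: The models.} Choose constants $\kappa'>\kappa$ and $0<\sigma'<\sigma_*$ such that
\[
\chi=(1-\ve)\frac{\sigma_*\kappa'}{\kappa\sigma'}\in(3/4,1).
\]
Take $h_0=\sigma'^2/\kappa'$ and $z^2=\kappa'/\mu$. Under $P_0$, let $Z_j=z\zeta_j$ with independent symmetric signs $\zeta_j$. Put $b=(1-\ve)b^*$ and $q=\lceil\bar s/\log n\rceil$. For a set $A$ of size $q$, let $P_A$ be the law of the sample when $\beta_{0j}=bI(j\in A)$ in the preceding construction. Since $qb^2\to0$, Lemma~\ref{lem:family} gives $\|\bD-\kappa'\bI\|_2\to0$ and $\|\bSigma-\sigma'^2\bI\|_2\to0$. Thus $\sigma,\nu\to\sigma'$ and $\omega\to\sigma'/\kappa'$, and these models belong to $\mathcal{P}(b)$.

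For any set $A$, define an auxiliary law $\widetilde P_A$ as follows. The covariates are drawn from $P_0$ without conditioning. With $\vartheta=zb$ and $S_i=\sum_{j\in A}\zeta_{ij}$, the hazard $h_i$ is $h_0+\vartheta S_i$ truncated to $[h_0/2,3h_0/2]$, and censoring occurs at $\tau$. When $|A|=q$, we have under $\widetilde P_A$
\begin{equation}\label{eq:small}
\max_{i\le n}|\vartheta S_i|=o_p(1).
\end{equation}
For $q=1$, this holds because $\vartheta\to0$. For $q\ge2$, we have $q\le2\bar s/\log n$, so $q\vartheta^2\log n\to0$ and Hoeffding's inequality applies. Now $P_A$ is $\widetilde P_A$ conditioned on $\max_i|\vartheta S_i|\le h_0/2$. Their total variation distance therefore tends to zero, and it suffices to treat $\widetilde P_A$. By symmetry, all estimates are uniform in $A$.

\emph{Step 2: Likelihood ratios.} For $j\in A$, let $\mathcal{L}_j=\log(d\widetilde P_A/d\widetilde P_{A\setminus\{j\}})$. By \eqref{eq:small} and $\vartheta\to0$, with probability tending to one no truncation is active in any of these ratios, and then
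\[
\mathcal{L}_j=\sum_{i=1}^n\{-\Delta_i\log(1-\vartheta\zeta_{ij}/h_i)-\vartheta\zeta_{ij}X_i\}.
\]
Put $c_i=\Delta_i/h_i-X_i$. These variables are bounded, $E(c_i\mid\bZ_i)=0$, and $Ec_i^2=E(\Delta_i/h_i^2)\to\iota$, where $\iota=\mu/h_0$. Let $\alpha=\vartheta\sqrt{n\iota}$ and $W_j=(n\iota)^{-1/2}\sum_ic_i\zeta_{ij}$. A Taylor expansion with remainder $O(n\vartheta^3)$ gives, uniformly in $j\in A$,
\begin{equation}\label{eq:lan}
\mathcal{L}_j=\alpha W_j+\alpha^2/2+o_p(\alpha^2).
\end{equation}
Write $x=\sqrt{2\log p}$ and $y=\sqrt{2\log q}$. Since $0\le\log\bar s-\log q\le\log\log n$ and $p\ge n$,
\begin{equation}\label{eq:alpha}
\alpha=\chi(x+\sqrt{2\log\bar s})=\chi(x+y)+o(x).
\end{equation}

\emph{Step 3: The smallest score.} We claim that
\begin{equation}\label{eq:min}
\min_{j\in A}W_j\le-y+o_p(x).
\end{equation}
By passing to subsequences, we may assume that $q$ is bounded or that $q\to\infty$. In the first case the claim follows from $W_j=O_p(1)$.

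In the second case, condition on $\mathcal{C}=(S_i,X_i,\Delta_i)_{i\le n}$. The rows $(c_i\zeta_{ij})_{j\in A}$ are then independent, and each is a uniform random permutation of a fixed vector. Permutation distributions are negatively associated, and this property is preserved by independent unions and by sums over disjoint sets \citep{JP83}. Hence, for every $\mathcal{C}$-measurable $w$,
\[
P\Bigl(\min_{j\in A}W_j>w\Bigm|\mathcal{C}\Bigr)\le\prod_{j\in A}P(W_j>w\mid\mathcal{C}).
\]
The $W_j$ have common conditional mean and variance
\[
\bar w=(n\iota)^{-1/2}\sum_ic_iS_i/q=O_p(q^{-1/2}),\qquad
v^2=(n\iota)^{-1}\sum_ic_i^2(1-S_i^2/q^2)=1+o_p(1).
\]

We use Kolmogorov's lower exponential bound \citep[Theorem 5.2.2]{S74}. It states that if a sum $S$ of independent centered variables, each bounded by $b_0$, has variance one, then for any fixed $\gamma>0$ we have $P(S\le-u)\ge\exp\{-(1+\gamma)u^2/2\}$ once $u$ is large enough and $ub_0$ is small enough. Take $\gamma\in(0,1)$ and $u=(1-\gamma)y$. Here $u\to\infty$, $u=O(\sqrt{\log n})$, and $b_0=O(n^{-1/2})$ when $v\ge1/2$. Thus, with probability tending to one,
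\[
P\{W_j\le\bar w-(1-\gamma)yv\mid\mathcal{C}\}\ge q^{-(1+\gamma)(1-\gamma)^2}\ge q^{\gamma-1}.
\]
The conditional probability that every $W_j$ exceeds this level is then at most $\exp(-q^\gamma)\to0$. As $\gamma$ is arbitrary and $y\le x$, \eqref{eq:min} follows.

\emph{Step 4: Change of measure.} By \eqref{eq:alpha}, $0\le y\le x$, and $\chi>1/2$, we have $|\alpha-y|\le\chi x+o(x)$. Hence \eqref{eq:lan} and \eqref{eq:min} give
\[
\min_{j\in A}\mathcal{L}_j\le\frac{(\alpha-y)^2-y^2}2+o_p(x^2)\le\chi^2\log p-\log q+o_p(\log p).
\]
With $\widetilde P_A$-probability tending to one, some $j\in A$ therefore has $e^{\mathcal{L}_j}\le p^\chi/q$. For any $\widehat A$, it follows that
\[
\widetilde P_A(\widehat A=A)\le o(1)+\frac{p^\chi}q\sum_{j\in A}\widetilde P_{A\setminus\{j\}}(\widehat A=A).
\]
For each set $A'$ of size $q-1$, the probabilities $\widetilde P_{A'}(\widehat A=A)$ sum over $A$ to at most one. The average of the left side over all $A$ of size $q$ is thus at most
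\[
o(1)+\frac{p^\chi}q\binom p{q-1}\bigg/\binom pq=o(1)+\frac{p^\chi}{p-q+1}\to0,
\]
uniformly in $\widehat A$. This proves (b).\qed

\subsection{Proof of Theorem \ref{thm:bias}}
Use the construction of Lemma~\ref{lem:family} with $\tau=h_0=z=1$, so that $\mu=1-e^{-1}$. Under $P_0$, let
\[
Z_1=\zeta_1,\qquad Z_j=\sqrt{1+\zeta_1}\,\zeta_j\quad(j\ge2),
\]
with independent symmetric signs $\zeta_j$. The requirements on $P_0$ are verified by conditioning on $\zeta_1$. Put $\delta=\|\bbeta_0\|_2=B\sqrt{2s(\log n)/n}\to0$. By Lemma~\ref{lem:family}, both $\bD$ and $\bSigma$ are within $O(\delta)$ of $\mu\bI$, so $\sigma,\nu\to\sqrt\mu$ and $\omega\to1/\sqrt\mu$. Since $2/\sqrt\mu<3$, the conditions of Theorem~\ref{thm:oracle} hold with $\kappa$ slightly below $\mu$, $a$ slightly above $1/\kappa$, and $\lambda/\ell_p$ slightly above $\sqrt\mu$.

From now on, restrict all vectors and matrices to $A$. Let $\bV$ and $\bU$ denote $\bV_G$ and $\bU_G(\bbeta_0)$ for a single group containing the whole sample, with risk-set mean $\overline{\bZ}(t)$ and risk-set size $n(t)$. Then $\widehat{\bbeta}^{\,o}-\bbeta_0=\bV^{-1}\bU$ whenever $\bV$ is invertible. With $M_i=M_i(1)=\Delta_i-h_iX_i$, put
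\[
\widetilde{\bV}=\frac1n\sum_iX_i\bZ_i^{\otimes2},\qquad\widetilde{\bU}=\frac1n\sum_i\bZ_iM_i.
\]
We have
\[
\widetilde{\bV}-\bV=\frac1n\int_0^1n(t)\overline{\bZ}(t)^{\otimes2}\,dt,\qquad
\widetilde{\bU}-\bU=\frac1n\sum_i\int_0^1\overline{\bZ}(t)\,dM_i(t).
\]
Conditioning on the risk set gives $E\{n(t)\|\overline{\bZ}(t)\|_2^2\}\le n\|\be(t)\|_2^2+Cs\le Cn\delta^2$. Hence
\[
\|\widetilde{\bV}-\bV\|_2=O_p(\delta^2),\qquad\|\widetilde{\bU}-\bU\|_2=O_p(\delta/\sqrt n).
\]
Also $\|\widetilde{\bU}\|_2=O_p(\sqrt{s/n})$.

For $n\ge s$ i.i.d.\ vectors in $\mathbb{R}^s$ with bounded sub-Gaussian norm, the sample second-moment matrix is within $O_p(\sqrt{s/n})$ of its mean in spectral norm \citep[Remark 5.40]{V12}. This applies to $\sqrt{X_i}\bZ_i$, and $\|E\widetilde{\bV}-\bD\|_2=O(\delta^2)$. Thus $\|\bV-\mu\bI\|_2=O_p(\delta)$, and $\bV$ is invertible with probability tending to one. The identity
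\[
\bV^{-1}=2\mu^{-1}\bI-\mu^{-2}\bV+\mu^{-2}(\bV-\mu\bI)\bV^{-1}(\bV-\mu\bI)
\]
and $\widetilde U_1=O_p(n^{-1/2})$ now yield
\begin{equation}\label{eq:exp}
\widehat\beta_1^{\,o}=\beta_{01}-\mu^{-2}(\widetilde{\bV}\widetilde{\bU})_1+O_p(n^{-1/2}+\delta^2\sqrt{s/n})=-\mu^{-2}(\widetilde{\bV}\widetilde{\bU})_1+o_p(s/n),
\end{equation}
where the last step uses the assumed range of $s$.

Write $(\widetilde{\bV}\widetilde{\bU})_1=n^{-2}\sum_{i,k}\ba_i^T\bc_k$, with $\ba_i=X_iZ_{i1}\bZ_i$ and $\bc_k=\bZ_kM_k$. We have $E\bc_k=\bzero$, $\|E\bc_k^{\otimes2}\|_2\le C$, $\|E\ba_i\|_2\le C$, and $\|\ba_i\|_2^2\le2s$. Splitting $\ba_i$ into its mean and a centered part, and taking second moments, shows that the terms with $i\ne k$ contribute $O_p(n^{-1/2}+\sqrt s/n)=o_p(s/n)$.

For the terms with $i=k$, note that $Z_{i1}\|\bZ_i\|_2^2=Z_{i1}+(s-1)(1+Z_{i1})$. Therefore
\[
\frac1{n^2}\sum_i\ba_i^T\bc_i=\frac sn\bigl[E\{XM(1+Z_1)\}+o_p(1)\bigr].
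\]
The hazard is bounded and tends to one in probability, and $EZ_1\to0$. The expectation thus converges to the value of $E(X\Delta)-EX^2$ for a standard exponential failure time censored at 1, which is $(1-2/e)-2(1-2/e)=-(1-2/e)$. Substituting in \eqref{eq:exp} gives the constant $(1-2/e)/\mu^2=e(e-2)/(e-1)^2$.\qed

\end{document}
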